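# A Short Proof of Universality for Sets of Symmetric Elements

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Sets for Symmetric elements (DSS) networks process unordered collections of objects that share a symmetry group $H$. Maron, Litany, Chechik and Fetaya showed that, away from a low-dimensional exclusion set, these networks inherit universality from networks for a single object. We prove the invariant and equivariant forms of this theorem by one short argument. Its only tools are the Stone–Weierstrass theorem and the universality of multilayer perceptrons. The idea is to use the coordinates of the sum of the objects as addresses, from which a network can read individual input entries. The argument also works with a weaker hypothesis and a smaller exclusion set. Finally, we show that a second definition of the exclusion set, found in the original supplement, makes the equivariant statement false.

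## 1. Introduction

A burst of images, or a collection of aligned shapes, has two kinds of symmetry. Its $n$ members can be reordered, and one transformation from a group $H\le S_d$ can be applied to all of them. Maron et al. (2020) introduced DSS networks for the resulting group $G=S_n\times H$. Their main theoretical result is that universality of $H$-networks implies universality of $G$-networks on compact sets avoiding an exclusion set $\mathcal E$. It has an invariant form and an equivariant form (their Theorems 2 and 3, whose numbering we keep).

The original proof of the invariant form encodes $H$-orbits by generators of a ring of invariants. It then encodes multisets of these codes by a second family of polynomials, and shows that decoding is continuous. The equivariant form takes a further argument, based on expanding equivariant polynomials.

In this paper we replace these constructions by a comparison of two inputs. We use the hypothesis on $H$ once, to arrange that the two inputs have the same sum. The coordinates of that sum are distinct, so they label the columns, and a weighted sum along a row can read any chosen entry. It remains to count how often each row occurs.

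Our contributions are: (1) A single elementary proof of both universality theorems, in which either hypothesis on $H$ yields both conclusions. (2) An extension to all inputs whose columns are distinct as multisets. (3) A counterexample that settles how the equivariant theorem must be read. Maron et al. state both theorems with one symbol $\mathcal E$, but their supplement defines it twice. We prove both theorems for the first definition, and show that the equivariant theorem fails for the second.

## 2. Previous work

**Universality for sets.** Zaheer et al. (2017) proved invariant universality of DeepSets, and Segol and Lipman (2020) proved the equivariant version. Maron et al. (2020) treated $S_n\times H$. The idea of synchronizing the elements through their sum is theirs, and we keep it. Finkelshtein et al. (2025), who build on the techniques of the last two papers, report a flawed step in the equivariant DSS proof and supply a correction in their Appendix C. Their proof and the original are the closest predecessors that we know.

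**Separation and approximation.** Deducing universality from separation is a standard method (Chen et al., 2019; Keriven and Peyré, 2019; Pacini et al., 2025). We take from Maehara and NT (2019) and Azizian and Lelarge (2021) the device of enlarging the input space so that equivariant maps become invariant scalar functions. Azizian and Lelarge suggest applying their theorems to set architectures, including DSS, and recover the result of Segol and Lipman in this way. Such general theorems leave separation to be proved for each architecture. Our contribution is the short proof of separation for DSS in Lemma 2.

**Identifiers.** Distinct features are known to serve as identifiers in graph networks (Loukas, 2020). Dayan et al. (2026) prove universality of weight-space networks on inputs with distinct biases. They too obtain the invariant case from the equivariant one.

## 3. Preliminaries

### 3.1 Notation and basic definitions

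Fix $H\le S_d$ and let $G=S_n\times H$. A matrix $X\in\mathbb R^{n\times d}$ has rows $x_1,\dots,x_n$, and $G$ acts by $((q,h)\cdot X)_{ij}=X_{q^{-1}(i),h^{-1}(j)}$. Put
$$
s(X)=\sum_{i=1}^n x_i,\qquad
\mathcal E=\{X:\ \text{two coordinates of } s(X) \text{ are equal}\}.
$$
Note that $s((q,h)\cdot X)=h\cdot s(X)$. Throughout, $K\subset\mathbb R^{n\times d}$ is compact and $G$-stable, and approximation means uniform approximation.

### 3.2 Invariant and equivariant networks

For either group, an *equivariant network* is a map $N=L_k\circ\sigma\circ\cdots\circ\sigma\circ L_1$. The $L_i$ are equivariant linear layers, with biases and any number of channels, and the activation $\sigma$ acts entrywise. An *invariant network* is a map
$$
M\circ\sigma\circ P\circ\sigma\circ N, \tag{1}
$$
where $P$ is an invariant affine layer and $M$ is a multilayer perceptron (MLP).

Like Maron et al., we assume the classical approximation theorem for $\sigma$: MLPs approximate every continuous function on compact sets, and one hidden layer suffices for the identity. (For continuous $\sigma$ the second clause is automatic. If $\sigma$ is not a polynomial, one hidden layer suffices for all continuous functions, by Leshno et al. (1993). If it is a nonconstant polynomial, use $(\sigma(a+\varepsilon t)-\sigma(a))/(\varepsilon\sigma'(a))\to t$, where $\sigma'(a)\ne0$.)

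An MLP applied to the channels at each position is an equivariant network. Equivariant networks can be composed, by merging the adjacent affine layers. They can also be run in parallel with arbitrarily small error, after padding the shallower ones with approximate identities.

We call $H$-invariant (or $H$-equivariant) networks *universal* if they approximate every continuous invariant function $\mathbb R^d\to\mathbb R$ (or equivariant map $\mathbb R^d\to\mathbb R^d$) on compact sets. Either property implies:

> **(U)** For every continuous $H$-invariant $\psi:\mathbb R^d\to\mathbb R$, the map $x\mapsto\psi(x)\mathbf 1$ is approximable on compact sets by $H$-equivariant networks.

In the equivariant case this is immediate. In the invariant case, approximate $\psi$ by a network (1), copy the output of $P$ to all $d$ positions, and apply $M\circ\sigma$ at each.

### 3.3 The Stone–Weierstrass theorem

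We use the following classical form (Stone, 1948).

> Let $\Omega$ be a compact Hausdorff space and let $\mathcal A\subseteq C(\Omega,\mathbb R)$ be a closed subalgebra containing the constants. A continuous function belongs to $\mathcal A$ if it takes equal values at any two points where all members of $\mathcal A$ do.

## 4. DSS layers

For completeness we recall the description of the layers. Maron et al. derive it from a trace formula. The usual parameter-sharing argument (Zaheer et al., 2017; Ravanbakhsh et al., 2017) gives it directly, for any number of channels.

**Theorem 1.** *The linear $G$-equivariant layers are exactly the maps $L(X)_i=L_1x_i+L_2\sum_{k\ne i}x_k$ with $L_1,L_2$ linear and $H$-equivariant.*

*Proof.* Write $L(X)_i=\sum_kL_{ik}x_k$ in blocks. Commuting with $S_n$ means that $L_{q(i)q(k)}=L_{ik}$ for all $q$. That is, all diagonal blocks are equal and all off-diagonal blocks are equal. Commuting with $H$ means that each block commutes with $H$. ∎

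The proofs of Theorems 2 and 3 need only the evident fact that replacing each entry by its row sum, or by its column sum, is an equivariant layer.

## 5. A universal approximation theorem

Consider the compact space of inputs with one marked entry,
$$
\Omega=K\times[n]\times[d],\qquad (q,h)\cdot(Z,r,c)=((q,h)\cdot Z,\,q(r),\,h(c)).
$$
We identify a map $F:K\to\mathbb R^{n\times d}$ with the function $F(Z,r,c)=F(Z)_{rc}$ on $\Omega$. The map is equivariant exactly when the function is invariant.

Let $\mathcal A\subseteq C(\Omega,\mathbb R)$ consist of the continuous functions that $G$-equivariant networks can approximate. It is closed, its members are invariant, and it contains the input function $(Z,r,c)\mapsto Z_{rc}$. We first record how to build further members.

**Lemma 1.** *The following operations preserve $\mathcal A$:*

*(a) forming $\varphi(F_1,\dots,F_m)$, for continuous $\varphi:\mathbb R^m\to\mathbb R$;*

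*(b) applying a linear equivariant layer, such as summation over $r$ or over $c$;*

*(c) if (U) holds, forming $(Z,r,c)\mapsto\psi(F(Z,r,1),\dots,F(Z,r,d))$, for continuous $H$-invariant $\psi$.*

*In particular, by (a), $\mathcal A$ is an algebra containing the constants.*

*Proof.* Each operation composes a tuple $F$ of members of $\mathcal A$ with a continuous map $T$ that $G$-equivariant networks approximate on compact sets. For (a), use an MLP at each position. For (b), use the layer itself. For (c), apply the network given by (U) to each row.

Let $B$ be a closed ball containing $F(K)$ in its interior. Choose a network $N$ close to $F$ on $K$, so that $N(K)\subseteq B$, and a network $N'$ close to $T$ on $B$. Then
$$
\|N'\circ N-T\circ F\|_K\le\|N'-T\|_B+\|T\circ N-T\circ F\|_K .
$$
Both terms can be made arbitrarily small, the second by uniform continuity of $T$ on $B$. ∎

The next lemma is the core of the proof.

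**Lemma 2.** *Assume (U) and $K\cap\mathcal E=\emptyset$. If every member of $\mathcal A$ takes the same value at $(X,i,j)$ and $(Y,k,l)$, then these points lie in the same $G$-orbit.*

*Proof.* Let $u=s(X)$, a fixed vector with distinct coordinates. By (b), the function $(Z,r,c)\mapsto s(Z)_c$ is in $\mathcal A$.

*Step 1: align the sums.* By (c), the function $\min_{h\in H}\|s(Z)-h\cdot u\|$ is in $\mathcal A$. It vanishes at $X$, hence at $Y$, so $s(Y)=h\cdot u$ for some $h\in H$. Members of $\mathcal A$ are invariant, so we may replace $(Y,k,l)$ by its image under $(\mathrm{id},h^{-1})$ and assume that
$$
s(Y)=s(X)=u .
$$
The function $s(Z)_c$ now gives $u_j=u_l$, so $j=l$.

*Step 2: read the entries.* For $a\in[d]$, choose a continuous $p_a:\mathbb R\to\mathbb R$ that is $1$ at $u_a$ and $0$ at the other coordinates of $u$. By (a) and (b), $\mathcal A$ contains
$$
R_a(Z,r)=\sum_{c=1}^d p_a\big(s(Z)_c\big)\,Z_{rc}.
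$$
For $Z\in\{X,Y\}$ we have $R_a(Z,r)=Z_{ra}$. Evaluating $R_1,\dots,R_d$ at the two points gives $x_i=y_k$.

*Step 3: count the rows.* For continuous $\varphi:\mathbb R^d\to\mathbb R$, the function $\sum_r\varphi(R_1(Z,r),\dots,R_d(Z,r))$ is in $\mathcal A$ by (a) and (b). Therefore
$$
\sum_r\varphi(x_r)=\sum_r\varphi(y_r).
$$
Given a vector $w$, take $\varphi$ to be $1$ at $w$ and $0$ at every row of $X$ or $Y$ different from $w$. This shows that $w$ occurs equally often as a row of $X$ and of $Y$. Since $x_i=y_k$, there is thus a $q\in S_n$ with $q(i)=k$ and $y_{q(r)}=x_r$ for all $r$. Hence $(q,\mathrm{id})\cdot(X,i,j)=(Y,k,l)$. ∎

### 5.1 Invariant functions

**Theorem 2.** *Suppose that $H$-invariant networks are universal, or just that (U) holds. If $K\cap\mathcal E=\emptyset$, then $G$-invariant networks approximate every continuous $G$-invariant $f:K\to\mathbb R$.*

*Proof.* The function $(Z,r,c)\mapsto f(Z)$ is continuous and invariant. By Lemmas 1 and 2 and Stone–Weierstrass, it lies in $\mathcal A$. So $f$ is approximated by the mean of the entries of an equivariant network. After padding, we may write this network as $L\circ\sigma\circ N$, with $L$ its last layer.

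To reach the form (1), follow the mean by an approximate identity $M\circ\sigma\circ A$ with $M$ and $A$ affine, and put $P=A\circ\mathrm{mean}\circ L$. ∎

### 5.2 Equivariant functions

**Theorem 3.** *Suppose that $H$-equivariant networks are universal, or just that (U) holds. If $K\cap\mathcal E=\emptyset$, then $G$-equivariant networks approximate every continuous $G$-equivariant $F:K\to\mathbb R^{n\times d}$.*

*Proof.* The function $(Z,r,c)\mapsto F(Z)_{rc}$ is continuous and invariant. By Lemmas 1 and 2 and Stone–Weierstrass, it lies in $\mathcal A$. ∎

As in Maron et al., equivariant maps into $\mathbb R^n$ or $\mathbb R^d$ are covered by repeating the output along the missing axis and averaging afterwards. Several output channels are covered by running networks in parallel.

**Relation to Maron et al. (2020).** The original proof also uses Stone–Weierstrass and MLP universality. In addition, it needs Noether's finiteness theorem, an injective polynomial encoding of multisets, continuity of a decoder on the orbit space, and the density and expansion of equivariant polynomials. None of these is needed here. The hypothesis on $H$ is applied only to the distance from an orbit in $\mathbb R^d$, a function of one input channel.

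### 5.3 Other choices of the exclusion set

The proofs of Theorems 2 and 3 are complete. We now address the other exclusion sets in the original supplement.

**Smaller sets.** Maron et al. remark that, for Theorem 2, it suffices for one of the entrywise power sums $\sum_i x_i^m$, $m\le n$, to have distinct coordinates. Every such input lies outside
$$
\mathcal E_0=\{X:\ \text{two columns of } X \text{ are equal as multisets}\},
$$
so the following statement includes their remark.

**Proposition 1.** *Theorems 2 and 3 hold with $\mathcal E_0$ in place of $\mathcal E$.*

*Proof.* In Lemma 2, let $t_1,\dots,t_m$ be the distinct entries of $X$. Choose a continuous $\theta$ with $\theta(t_a)=(n+1)^a$, and redefine $s(Z)_c=\sum_r\theta(Z_{rc})$. This function is in $\mathcal A$ and satisfies $s((q,h)\cdot Z)=h\cdot s(Z)$. The digits of $s(X)_c$ in base $n+1$ record the multiplicities in column $c$, so $s(X)$ has distinct coordinates. The proof of Lemma 2 uses no other property of $s$. ∎

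**Leave-one-out sums.** Just before proving the equivariant theorem, the supplement redefines the exclusion set as
$$
\mathcal E'=\{X:\ \text{for some } i,\ \text{two coordinates of } s(X)-x_i \text{ are equal}\}.
$$
No proof can cover this reading.

**Proposition 2.** *With $\mathcal E'$ in place of $\mathcal E$, Theorem 3 is false for $n=d=4$, $H=S_4$ and $\sigma=\mathrm{ReLU}$.*

*Proof.* The hypothesis holds, because $S_d$-equivariant ReLU networks are universal (Segol and Lipman, 2020). Consider the Latin squares
$$
X=\begin{pmatrix}0&1&2&3\\1&2&3&0\\2&3&0&1\\3&0&1&2\end{pmatrix},\qquad
Y=\begin{pmatrix}0&1&2&3\\1&0&3&2\\2&3&0&1\\3&2&1&0\end{pmatrix}.
$$
All column sums are $6$ and every row has distinct entries, so neither matrix is in $\mathcal E'$. That set is closed and $G$-stable, so it is avoided by a compact $G$-stable neighborhood $K$ of $GX\cup GY$.

Any two rows of $Y$ differ by an involution of the positions, and $G$ preserves this property. The first two rows of $X$ differ by a $4$-cycle. Thus $\delta=\operatorname{dist}(Y,GX)>0$.

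We claim that, at every layer of a network, the features at position $(i,j)$ have the form $\nu(Z_{ij})$, with the same function $\nu$ for $Z=X$ and $Z=Y$. This holds at the input and is preserved by $\sigma$. By Theorem 1, applied to both axes, an affine layer computes a fixed affine function of the features at $(i,j)$ and their row, column and total sums. Every row and column contains each symbol once, so these sums depend on neither the position nor $Z$. The claim follows by induction.

Every network therefore has the same top-left output at $X$ and at $Y$. The continuous equivariant map $Z\mapsto\operatorname{dist}(Z,GX)\mathbf 1\mathbf 1^T$ has top-left outputs $0$ and $\delta$. So the error is at least $\delta/2$. ∎

This is a matrix version of the familiar failure of message passing on regular graphs. The proposition concerns the definition in Maron et al. We have not compared it with the exclusion set of Finkelshtein et al. (2025), who noticed before us that the equivariant proof needs repair.

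## 6. Conclusion

Both universality theorems for DSS networks follow from one separation argument: align the sums of two inputs, read their entries, and count their rows. Like the original, the proof is qualitative and gives no bound on network size. The hypothesis on $H$ enters only in the first step, and the supplementary material uses this to identify exactly the groups for which the conclusions hold.

## References

- W. Azizian and M. Lelarge. Expressive power of invariant and equivariant graph neural networks. ICLR, 2021. arXiv:2006.15646.
- Z. Chen, S. Villar, L. Chen and J. Bruna. On the equivalence between graph isomorphism testing and function approximation with GNNs. NeurIPS, 2019.
- A. Dayan, Y. Eitan and H. Maron. On the expressive power of permutation-equivariant weight-space networks. arXiv:2602.01083, 2026.
- B. Finkelshtein, İ. İ. Ceylan, M. Bronstein and R. Levie. Equivariance everywhere all at once: a recipe for graph foundation models. arXiv:2506.14291, 2025.
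- N. Keriven and G. Peyré. Universal invariant and equivariant graph neural networks. NeurIPS, 2019.
- M. Leshno, V. Lin, A. Pinkus and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6, 1993.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- T. Maehara and H. NT. A simple proof of the universality of invariant/equivariant graph neural networks. arXiv:1910.03802, 2019.
- H. Maron, E. Fetaya, N. Segol and Y. Lipman. On the universality of invariant networks. ICML, 2019.
- H. Maron, O. Litany, G. Chechik and E. Fetaya. On learning sets of symmetric elements. ICML, 2020. arXiv:2002.08599, revised version with exclusion sets.
- M. Pacini, M. Petrache, B. Lepri, S. Trivedi and R. Walters. On universality of deep equivariant networks. arXiv:2510.15814, 2025.
- A. Pál. A 2-closed permutation group with nonuniversal first-order invariant networks. arXiv:2612.49868, 2026.
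- S. Ravanbakhsh, J. Schneider and B. Póczos. Equivariance through parameter-sharing. ICML, 2017.
- N. Segol and Y. Lipman. On universal equivariant set networks. ICLR, 2020.
- M. H. Stone. The generalized Weierstrass approximation theorem. *Mathematics Magazine* 21, 1948.
- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. NeurIPS, 2017.

## Supplementary material

### A. The exact condition on $H$

This section is not needed for the results above. The group $H$ is *2-closed* if it contains every permutation of $[d]$ that preserves each $H$-orbit on ordered pairs. Maron et al. (2019) showed that this is necessary for universality of $H$-invariant networks, and Pál (2026) showed that it is not sufficient. Away from $\mathcal E$ it is sufficient as well.

**Proposition 3.** *The conclusions of Theorems 2 and 3 hold for every compact $G$-stable $K$ avoiding $\mathcal E$ if and only if $H$ is 2-closed.*

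*Proof.* Let $H$ be 2-closed. We only need to obtain $s(Y)\in H\cdot u$ in Step 1 of Lemma 2 without (U). The functions $\sum_c\varphi(s(Z)_c)$ are in $\mathcal A$, so $s(Y)=\pi\cdot u$ for some $\pi\in S_d$.

Let $O\subseteq[d]^2$ be an $H$-orbit. Its indicator matrix commutes with $H$, so applying it to each row is an equivariant layer. With $p_a$ as in Step 2, parts (a) and (b) of Lemma 1 show that $\mathcal A$ contains
$$
\sum_{(c,c')\in O}p_a\big(s(Z)_c\big)\,p_b\big(s(Z)_{c'}\big).
$$
At $X$ this is the indicator of $(a,b)\in O$. At $Y$ it is the indicator of $(\pi(a),\pi(b))\in O$. Hence $\pi$ preserves every $O$, and $\pi\in H$.

For the converse we follow Maron et al. (2019). Suppose that $\pi\notin H$ preserves every $O$. The indicator matrices span the linear $H$-equivariant maps, so $\pi$ commutes with all of these maps. It also preserves the $H$-orbits on $[d]$, so it fixes all invariant biases. By Theorem 1, equivariant networks commute with $g=(\mathrm{id},\pi)$. Invariant networks are then unchanged by $g$, since copying their output to all positions gives equivariant networks.

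Take $X\notin\mathcal E$. Then $\pi\cdot s(X)\notin H\cdot s(X)$, so $gX\notin GX$. The set $K=GX\cup GgX$ avoids $\mathcal E$, and neither $\operatorname{dist}(Z,GX)$ nor $\operatorname{dist}(Z,GX)\mathbf 1\mathbf 1^T$ can be approximated on it. ∎
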